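\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,titlesec}
\usepackage[font=small]{caption}
\usepackage{hyperref}
\titleformat*{\paragraph}{\bfseries\itshape}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\code}{\mathcal{U}}
\newcommand{\class}{\mathcal{P}_\gamma}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\wbar}{\overline{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{The Price of Confidence for Gradient Methods\\ on Self-Bounded Objectives}
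\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schliserman and Koren showed that two properties of a smooth convex objective, realizability and self-boundedness, suffice to recover the expected test loss that gradient descent attains in separable linear classification. We show that this correspondence fails in high probability, and determine by how much. For logistic regression with margin $\gamma$ and $n$ examples, the confidence level $1-\beta$ does not affect the leading term $1/\gamma^2 n$. We construct a Lipschitz objective with the same realizability and self-boundedness parameters, up to constants, on which this term is multiplied by essentially $\sqrt{\log(1/\beta)}$. The lower bound holds simultaneously for all admissible step sizes and all stopping times, so gradient descent is strictly less reliable on this class than one pass of stochastic gradient descent. We also prove a matching upper bound: the stability-based guarantees for gradient descent and multi-pass stochastic gradient descent hold with high probability, with the stability term multiplied by the square root of $\log(1/\beta)$. A general stable algorithm can pay the first power. For exponentially-tailed objectives, these results give the worst-case tail of the test loss of gradient descent up to logarithmic factors that do not depend on $\beta$.
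\end{abstract}

\section{Introduction}

Gradient methods often generalize when they are run for a long time with no regularization, and separable linear classification is the standard model in which this is studied. One explanation is implicit bias. With the logistic loss, gradient descent (GD) approaches the direction of maximal margin \citep{soudry2018}, and it attains a large margin on most of the data much earlier \citep{shamir2021}. Generalization then follows from uniform convergence.

\citet{sk22} proposed a second explanation, which makes no use of linearity. They considered smooth convex losses $f(w,z)$ that are \emph{realizable}, in the sense that some model of norm $\rho(\epsilon)$ has loss at most $\epsilon$ on every example, and \emph{self-bounded}, in the sense that $\|\nabla f\|\le c f^{1-\delta}$. On such losses, GD and stochastic gradient descent (SGD) have small leave-one-out stability for a very long time. Logistic regression with margin $\gamma$ has $\delta=0$ and $\rho(\epsilon)\approx\log(1/\epsilon)/\gamma$. For \emph{every} Lipschitz objective with these parameters, they bound the expected test loss after $T$ steps on $n$ examples by $\widetilde O(1/\gamma^2T+1/\gamma^2n)$, which is the rate of the linear case.

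The two explanations deliver different kinds of guarantee. Uniform convergence holds with high probability. For logistic regression, the optimistic bound of \citet[Theorem~1]{sst10}, applied to the ball of radius $\widetilde O(1/\gamma)$ that contains the iterates, shows that with probability $1-\beta$ the test loss is
\begin{equation}\label{eq:additive}
\widetilde O\left(\frac1{\gamma^2T}+\frac1{\gamma^2n}+\frac{\log(1/\beta)}{\gamma n}\right);
\end{equation}
see \citet{sk23} for this line of argument. (Throughout, a tilde hides logarithmic factors in $n$, $T$ and $1/\gamma$, and never in $1/\beta$.) The last term is the cost of failing to observe a rare example with a large loss. The stability bound, in contrast, controls only the expectation, and Markov's inequality turns it into $\widetilde O(1/\beta\gamma^2n)$ for $T\ge n$. Can it be improved all the way to \eqref{eq:additive}? That is, do realizability and self-boundedness account for the reliability of GD as well as for its average performance?

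We show that they do not. In the worst case over objectives with the parameters of logistic regression, the test loss of GD at a high confidence level $1-\beta$ is
\begin{equation}\label{eq:tight}
\widetilde\Theta\left(\frac1{\gamma^2T}+\frac{\sqrt{\log(1/\beta)}}{\gamma^2n}+\frac{\log(1/\beta)}{\gamma n}\right).
\end{equation}
The middle term cannot be tuned away. In our example, with probability $\beta$, it is a lower bound on the test loss at every point of the trajectory and of the $\ell_2$-regularization path. It is also not a statistical barrier, since one pass of SGD attains \eqref{eq:additive} on the whole class. Table~\ref{tab} compares these bounds.

The upper bound in \eqref{eq:tight} does not follow from the known ways of converting stability into high-probability bounds. Those of \citet{fv19} and \citet{bkz20} require uniform stability, which for GD is of order $T/n$ \citep{hardt2016} and so gives nothing when $T\ge n$. They also multiply the stability by $\log(1/\beta)$ and add a term of order $1/\sqrt n$. Faster high-probability rates for GD are available under strong convexity or related curvature conditions \citep{kz21,nn26}, which fail here. The fast rates of \citet{ly20} and \citet{nik23} for smooth realizable losses hold in expectation. Those of \citet{galli26} for SGD hold with high probability, but they concern the objective from which fresh stochastic gradients are drawn, and so do not bound the test loss when data is reused.

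The square root has a geometric source. Suppose that GD moves a distance $u$ in a private direction for each of $m$ difficult examples. The stability analysis allows $mu\approx1/\gamma^2$. With probability $m^{-O(K)}$, these examples form a word of an error-correcting code of distance $K$, and the models produced by different words are at least $u\sqrt K$ apart. We show that once this distance is a constant, a convex loss can make GD decode the word and then penalize all examples outside it. This gives $m\approx\sqrt K/\gamma^2$. For the upper bound, we delete a random set of examples and double another, leaving the most influential examples alone. The resulting perturbations add in squares, even though every example is reused at every step. The deleted examples then serve as a validation set that is much larger than the triangle inequality would allow.

\begin{table}[t]
\small\centering
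\begin{tabular}{llll}
\toprule
\bfseries Objectives & \bfseries Algorithm & \bfseries Test loss at confidence $1-\beta$ & \bfseries Source\\
\midrule
Logistic regression & GD & $\widetilde O\big(\frac1{\gamma^2n}+\frac{\log(1/\beta)}{\gamma n}\big)$ & \citet{sst10}\\[1ex]
Self-bounded & GD, SGD & $\widetilde O\big(\frac1{\beta\gamma^2n}\big)$ & \citet{sk22}\\[1ex]
Self-bounded & GD, SGD & $\widetilde O\big(\frac{\sqrt{\log(1/\beta)}}{\gamma^2n}+\frac{\log(1/\beta)}{\gamma n}\big)$ & Theorems~\ref{thm:up-gd}, \ref{thm:up-sgd}\\[1ex]
Self-bounded & GD, many-pass SGD & $\widetilde\Omega\big(\frac{\sqrt{\log(1/\beta)}}{\gamma^2n}\big)$ & Theorems~\ref{thm:low-gd}, \ref{thm:low-sgd}\\[1ex]
Self-bounded & One-pass SGD & $\widetilde O\big(\frac1{\gamma^2n}+\frac{\log(1/\beta)}{\gamma n}\big)$ & Lemma~\ref{lem:online} (standard)\\
\bottomrule
\end{tabular}
\caption{Bounds for smooth, Lipschitz objectives with $\delta=0$ and $\rho(\epsilon)\approx\log(1/\epsilon)/\gamma$. The upper bounds are shown for a constant step size and $T\ge n$. The lower bound for GD holds for every $T$.}
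\label{tab}
\end{table}

\subsection{Summary of contributions}

\begin{itemize}
\item We construct a realizable, self-bounded objective in polynomial dimension on which, with probability $\beta$, every iterate of GD has test loss $\widetilde\Omega(\sqrt{\log(1/\beta)}/\gamma^2n)$. A variant gives the same bound for SGD with many passes (Section~\ref{sec:lower}).
\item We introduce a notion of stability under random reweighting, show that it implies fast rates with high probability, and establish it for GD and SGD (Section~\ref{sec:stab}).
\item We deduce that the Lipschitz bounds of \citet{sk22} hold with high probability for all $\rho$ and $\delta$, with a sub-Gaussian stability term. We also obtain a dimension-free, high-probability fast rate for GD from smoothness and realizability alone (Section~\ref{sec:upper}).
\item We combine these results to prove \eqref{eq:tight} (Section~\ref{sec:app}).
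\end{itemize}

\subsection{Discussion and related constructions}

\paragraph{On full-batch vs.\ one-pass training:}
Let $\gamma$ be small and $\log(1/\beta)=1/\gamma$. To reach a small constant test loss with confidence $1-\beta$, one-pass SGD needs $\widetilde O(\gamma^{-2})$ examples. GD needs $\widetilde\Omega(\gamma^{-5/2})$, even if an oracle chooses its stopping time. Separations between these algorithms are known in expectation for non-smooth losses \citep{akl21}. Ours occurs for smooth losses, on a class where their guarantees in expectation coincide.

\paragraph{On what stability alone can give:}
The square root in our upper bound uses the structure of gradient methods. Appendix~\ref{app:generic} gives an algorithm that is stable in the sense of \citet{sk22} and whose generalization gap is, with probability $\beta$, larger than its stability by a factor $\widetilde\Omega(\log(1/\beta))$.

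\paragraph{On earlier ideas that we use:}
Penalizing unseen examples along nearly orthogonal directions is due to \citet{feldman16}, following \citet{ssss10}. Losses that make an algorithm record its sample and then act on the record appear in \citet{ssk24}, \citet{livni24} and \citet{bl26}. \citet{acsz23} used codes to show that a learner with an optimal leave-one-out guarantee, the one-inclusion graph algorithm, can have poor tails. Our construction must in addition be smooth, realizable and self-bounded, so that GD is stable on it. The validation argument in our upper bound is related to the analysis of sample compression \citep{lw86} and of stable compression \citep{bhmz20}.

\paragraph{On the scope of the lower bounds:}
They concern small failure probabilities, $\beta\le\gamma^{12}$, and the hard problem depends on $\gamma$, $n$ and $\beta$. For SGD with replacement we need a number of passes polynomial in $1/\gamma$, and we leave the case of a few passes open. For a fixed $\delta>0$ we determine the rate of optimally stopped GD, but we do not claim tightness for every $T$.

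\section{Self-Bounded Stochastic Convex Optimization}\label{sec:setup}

Let $\D$ be a distribution over a set $\mathcal Z$, and let $f(\cdot,z):\R^d\to\R$ be nonnegative, convex and $L$-smooth for each $z\in\mathcal Z$. Given a sample $S=(z_1,\dots,z_n)\sim\D^n$ with $n\ge2$, the test and training losses are
\[
F(w)=\E_{z\sim\D}[f(w,z)],\qquad \Fh(w)=\frac1n\sum_{i=1}^nf(w,z_i).
\]
All algorithms start at $w_1=0$ and use a step size $0<\eta\le1/(2L)$. GD iterates $w_{t+1}=w_t-\eta\nabla\Fh(w_t)$ and returns $w_T$. SGD iterates $w_{t+1}=w_t-\eta\nabla f(w_t,z_{i_t})$, with independent uniform indices $i_t\in[n]$, and returns $\wbar_T=\frac1T\sum_{t\le T}w_t$. One-pass SGD does the same with $i_t=t$ and $T=n$.

\subsection{The two conditions}

The following assumptions are those of \citet{sk22}.

\begin{assumption}[Realizability]\label{ass:real}
There is a nonincreasing function $\rho\ge1$ such that each $\epsilon>0$ admits a model $w^*$ with $\|w^*\|\le\rho(\epsilon)$ and $\sup_zf(w^*,z)\le\epsilon$.
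\end{assumption}

\begin{assumption}[Self-boundedness]\label{ass:self}
For some $c>0$ and $\delta\in[0,\frac12]$, the inequality $\|\nabla f(w,z)\|\le cf(w,z)^{1-\delta}$ holds everywhere.
\end{assumption}

We use two standard facts about a nonnegative $L$-smooth function $\Phi$:
\begin{equation}\label{eq:smooth}
\|\nabla\Phi(u)\|^2\le2L\Phi(u),\qquad \Phi(u)\le2\Phi(v)+L\|u-v\|^2 .
\end{equation}
We also need a version of the non-expansiveness of gradient steps that allows a perturbation.

\begin{lemma}\label{lem:step}
Let $\Phi$ be convex and $(1/\eta)$-smooth. For all $u,v,e\in\R^d$,
\[
\big\|(u-\eta\nabla\Phi(u))-(v-\eta\nabla\Phi(v))+e\big\|^2\le\|u-v\|^2+2\ip{u-v}{e}+2\|e\|^2 .
\]
\end{lemma}

\begin{proof}
Let $g=\eta(\nabla\Phi(u)-\nabla\Phi(v))$. The left side equals $\|u-v\|^2+2\ip{u-v}e-2\ip{u-v}g+\|g-e\|^2$. Co-coercivity gives $\ip{u-v}g\ge\|g\|^2$ \citep[Theorem~2.1.5]{nesterov}, and $\|g-e\|^2\le2\|g\|^2+2\|e\|^2$.
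\end{proof}

\subsection{Example: exponentially-tailed objectives}

Let $\ell(u)=\log(1+e^{-u})$ be the logistic loss. It satisfies
\[
0\le\ell''\le\tfrac14,\qquad |\ell'(u)|=\frac1{1+e^u}\le\ell(u)\le e^{-u}.
\]
We write $\class$ for the class of problems $(f,\D)$, in any dimension, in which $f$ is $3$-smooth and $3$-Lipschitz and satisfies both assumptions with
\[
c=3,\qquad\delta=0,\qquad\rho(\epsilon)=\frac1\gamma\max\{1,\log(1/\epsilon)\}.
\]
For this class the admissible step sizes are $\eta\le\frac16$. The class contains logistic regression, $f(w,z)=\ell(\ip wz)$, on data in the unit ball with margin $\gamma$.

\section{Lower bounds for self-bounded objectives}\label{sec:lower}

Throughout this section we assume
\begin{equation}\label{eq:range}
0<\gamma\le\tfrac1{10},\qquad n\ge4,\qquad 12\log(1/\gamma)\le\log(1/\beta)\le1/\gamma^2 .
\end{equation}
For smaller $\beta$, the last term of \eqref{eq:tight} dominates the middle one. Our main result is the following.

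\begin{theorem}\label{thm:low-gd}
Under \eqref{eq:range}, there is a problem in $\class$, in dimension $O(n^2)$, with the following property. With probability at least $\beta$ over $S$, simultaneously for all $\eta\le\frac16$ and all $T\ge1$, the output of GD satisfies
\[
F(w_T)\ge\frac17\min\left\{1,\ \frac1{120\gamma^2n}\sqrt{\frac{\log(1/\beta)}{\log(1/\gamma)}}\right\}.
\]
\end{theorem}

The loss will be the logistic loss of a concave score. We first describe it, and then exhibit a two-dimensional set of bad models that GD cannot leave.

\subsection{Preliminary: the hard problem}\label{sec:construction}

Fix integers $m$ and $K$ with
\begin{equation}\label{eq:mK}
4\le m\le n,\qquad 1\le K\le m\le\frac{\sqrt K}{20\gamma^2}.
\end{equation}

\paragraph{The distribution:}
Let $\mathcal Z=\{0\}\cup[m^2]$. With probability $m/n$ an example is uniform on $[m^2]$, and otherwise it is $0$. Let $\code$ be a maximal family of $m$-element subsets of $[m^2]$ such that $|U\setminus U'|\ge K$ for distinct $U,U'\in\code$. We say that $S$ \emph{spells} $U$ if it has exactly $m$ nonzero entries and these are the elements of $U$. The next lemma is a Gilbert--Varshamov count, proved in Appendix~\ref{app:lower}.

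\begin{lemma}\label{lem:code}
With probability at least $m^{-3K}$, the sample spells some $U\in\code$.
\end{lemma}

\paragraph{The loss:}
Choose unit vectors $v_U\in\R^D$, for $U\in\code$, such that $\ip{v_U}{v_{U'}}\le\frac12$ whenever $U\ne U'$. A pair of normalized random sign vectors violates this with probability at most $e^{-D/8}$, so we may take $D=O(m\log m)$. Put $\omega=\sqrt{K/2}$, and define
\[
\theta_U=\big(\one_U,\ \sqrt m,\ \omega v_U,\ \omega\big)\ \in\ \mathcal Y:=\R^{m^2}\times\R\times\R^D\times\R .
\]
For $z\in[m^2]$, let $C_z$ be the closed convex cone generated by $\{\theta_U:z\in U\in\code\}$, with $C_z=\{0\}$ if this set is empty. Let $\chi$ be the Huber function, equal to $t^2/2$ on $[0,1]$ and to $t-\frac12$ on $[1,\infty)$.

A model is a pair $w=(x,y)\in\R\times\mathcal Y$, and $y_z$ denotes coordinate $z$ of the first block of $y$. Given an offset $s\ge0$, set $f(w,0)=0$ and
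\begin{equation}\label{eq:loss}
f(w,z)=\ell(\psi_z(w)),\qquad \psi_z(x,y)=s+\gamma x+y_z-\chi\big(\dist(y,C_z)\big),\qquad z\in[m^2].
\end{equation}

\begin{lemma}\label{lem:member}
Each $\psi_z$ is concave and $\sqrt5$-Lipschitz, and the problem \eqref{eq:loss} belongs to $\class$.
\end{lemma}

This is a routine check, also given in Appendix~\ref{app:lower}. The term $\gamma x$ makes the problem realizable, and the term $y_z$ records the sample. The distance term both decodes the record and penalizes the examples missing from it, as we now show.

\paragraph{The bad models:}
Fix $U\in\code$. Write $\Gamma=\|\theta_U\|^2=2m+K$, so that $2m\le\Gamma\le3m$, and let
\[
\phi=\big(\tfrac1m\one_U,0,0,0\big),\qquad \pi=\theta_U/\Gamma,\qquad \pi^\perp=\phi-\pi .
\]
Since $\ip\phi{\theta_U}=1$, the vector $\pi$ is the orthogonal projection of $\phi$ onto the line through $\theta_U$. In particular $\ip\pi{\pi^\perp}=0$ and $\|\pi^\perp\|\le\|\phi\|\le1$. Define the closed convex set
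\[
W_U=\big\{w(a,b):0\le b\le\min\{a,1\}\big\},\qquad w(a,b)=\big(\gamma a,\ a\pi+b\pi^\perp\big).
\]

\begin{lemma}\label{lem:trap}
Let $w=w(a,b)\in W_U$.
\begin{enumerate}[label=(\roman*)]
\item All $z\in U$ have the same score $\psi_z(w)=u(a,b)$. Moreover,
\[
s+\gamma^2a-\tfrac12\le u(a,b)\le s+\gamma^2a+\frac am,
\qquad
\frac1m\sum_{z\in U}\nabla\psi_z(w)=\big(\gamma,\ \pi+(1-b)\pi^\perp\big).
\]
\item Every $z\in[m^2]\setminus U$ has $\psi_z(w)\le s+1-\gamma^2a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=a\pi+b\pi^\perp=(a-b)\pi+b\phi$.

(i) Let $U'\in\code\setminus\{U\}$ and $j=|U\setminus U'|\ge K$. Then $\ip\phi{\theta_{U'}}=1-j/m$, and
\[
\ip{\theta_U}{\theta_{U'}}=\Gamma-j-\omega^2\big(1-\ip{v_U}{v_{U'}}\big)\ge\Gamma-j-K .
\]
Hence
\[
\ip{\pi^\perp}{\theta_{U'}}\le-\frac jm+\frac{j+K}\Gamma\le-\frac jm+\frac{2j}{2m}=0 .
\]
This is the only step that uses the distance of the code. Together with $\ip{\pi^\perp}{\theta_U}=0$, it shows that $\pi^\perp$ has a nonpositive inner product with every point of every cone $C_z$.

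Now let $z\in U$. Then $a\pi\in C_z$, and $\ip{y-a\pi}{y'-a\pi}=b\ip{\pi^\perp}{y'}\le0$ for all $y'\in C_z$. So $a\pi$ is the projection of $y$ onto $C_z$, and $\dist(y,C_z)=b\|\pi^\perp\|\le1$. It follows that
\[
\psi_z(w)=s+\gamma^2a+\Big(\frac{a-b}\Gamma+\frac bm\Big)-\frac{b^2\|\pi^\perp\|^2}2 .
\]
This does not depend on $z$, and the term in parentheses lies in $[0,a/m]$. The gradient of $\chi(\dist(\cdot,C_z))$ at $y$ is $y-a\pi=b\pi^\perp$. The gradients of the maps $y\mapsto y_z$, for $z\in U$, average to $\phi=\pi+\pi^\perp$. This proves (i).

(ii) Let $\nu=(0,0,v_U,-\frac12)$, which has norm $\sqrt5/2$. Then $\ip\nu{\theta_{U'}}\le0$ for $U'\ne U$, while $\ip\nu{\theta_U}=\omega/2$ and $\ip\nu\phi=0$. If $z\notin U$, then $\theta_U$ is not among the generators of $C_z$, so $\ip\nu\cdot$ is nonpositive on $C_z$. By \eqref{eq:mK},
\[
\dist(y,C_z)\ge\frac{\ip\nu y}{\|\nu\|}=\frac{(a-b)\,\omega}{\sqrt5\,\Gamma}\ge\frac{(a-b)\sqrt K}{10m}\ge2\gamma^2(a-b)\ge2\gamma^2(a-1).
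\]
Since $y_z=0$ and $\chi(t)\ge t-\frac12$, we get $\psi_z(w)\le s-\gamma^2a+2\gamma^2+\frac12\le s+1-\gamma^2a$.
\end{proof}

\subsection{Gradient Descent}

\begin{proof}[Proof of Theorem~\ref{thm:low-gd}]
Take $s=0$ and
\[
K_0=\left\lfloor\frac{\log(1/\beta)}{12\log(1/\gamma)}\right\rfloor,\qquad
m=\min\left\{n,\left\lfloor\frac{\sqrt{K_0}}{20\gamma^2}\right\rfloor\right\},\qquad K=\min\{K_0,m\}.
\]
By \eqref{eq:range} we have $1\le K_0\le1/(400\gamma^4)$ and $\sqrt{K_0}/(20\gamma^2)\ge5$, so $m\ge4$. The last inequality of \eqref{eq:mK} is immediate if $K=K_0$. If $K=m<K_0$, it follows from $m\le1/(400\gamma^4)$. Accounting for the two roundings,
\begin{equation}\label{eq:msize}
\frac mn\ge\min\left\{1,\ \frac1{120\gamma^2n}\sqrt{\frac{\log(1/\beta)}{\log(1/\gamma)}}\right\}.
\end{equation}
In both cases \eqref{eq:mK} implies $m\le1/(400\gamma^4)$. By Lemma~\ref{lem:code}, the sample spells some $U\in\code$ with probability at least $m^{-3K}\ge2\gamma^{12K_0}\ge2\beta$.

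On this event $\Fh(w)=\frac1n\sum_{z\in U}\ell(\psi_z(w))$. We have $w_1=w(0,0)$. If $w_t=w(a_t,b_t)\in W_U$, then Lemma~\ref{lem:trap}(i) shows that $w_{t+1}=w(a_{t+1},b_{t+1})$, where
\begin{equation}\label{eq:dyn}
a_{t+1}=a_t+\alpha_t,\qquad b_{t+1}=b_t+\alpha_t(1-b_t),\qquad \alpha_t=\frac{\eta m}n\big|\ell'(u(a_t,b_t))\big|\in(0,1).
\end{equation}
These equations preserve $0\le b\le\min\{a,1\}$, so all iterates lie in $W_U$. By Lemma~\ref{lem:trap}(ii), every model in $W_U$ has loss at least $\ell(1)>0.3$ on $[m^2]\setminus U$. This set has probability $\frac mn(1-\frac1m)\ge\frac m{2n}$. Hence $F(w_T)\ge m/(7n)$, and \eqref{eq:msize} completes the proof.
\end{proof}

The proof applies unchanged to varying, data-dependent step sizes in $(0,1]$, and to averages of iterates, since $W_U$ is convex. It also covers explicit regularization. A gradient step on $\Fh+\frac\lambda2\|\cdot\|^2$ maps $(a,b)$ to $((1-\eta\lambda)a+\alpha,\ (1-\eta\lambda-\alpha)b+\alpha)$, with $\alpha$ as in \eqref{eq:dyn}. For small $\eta$ these steps preserve $W_U$ and converge to the regularized minimizer. That minimizer therefore lies in $W_U$ for every $\lambda>0$.

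\subsection{Stochastic Gradient Descent}

Sampling noise can corrupt the record of the sample. A positive offset $s$ makes all gradients on the trajectory small, which suppresses the noise at the cost of a longer run.

\begin{theorem}\label{thm:low-sgd}
Assume \eqref{eq:range}, and also $n\ge1/\gamma^2$ and $\log(1/\beta)\ge6000\log(1/\gamma)$. There is a problem in $\class$ such that, for every $\eta\le\frac16$ and $T$ with $\eta T\ge n/\gamma^{12}$, the output of SGD satisfies with probability at least $\beta$
\[
F(\wbar_T)=\Omega\left(\min\left\{1,\ \frac1{\gamma^2n}\sqrt{\frac{\log(1/\beta)}{\log(1/\gamma)}}\right\}\right).
\]
\end{theorem}

\begin{proof}
Keep $m$ and $K$ as above, and take $s=2\log(1/\gamma)$. Now $K_0\ge500$, so $m\ge1/\gamma^2$. Fix a sample that spells some $U\in\code$, which happens with probability at least $2\beta$. Let $w_t$ be the iterates of SGD, and let $w_t'=w(a_t,b_t)$ be those of GD with the same step size. The latter obey \eqref{eq:dyn}. Write $u_t=u(a_t,b_t)$.

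We first show that the two runs stay close. Apply Lemma~\ref{lem:step} at the points $w'_t,w_t$, with $\Phi=f(\cdot,z_{i_t})$ and
\[
e_t=\eta\big(\nabla f(w_t',z_{i_t})-\nabla\Fh(w_t')\big).
\]
This vector has mean zero and is independent of $w_t$. Also $\E\|e_t\|^2\le5\eta^2\frac mn\ell'(u_t)^2=5\eta\alpha_t|\ell'(u_t)|$. By Lemma~\ref{lem:trap}(i), $|\ell'(u_t)|\le\gamma^2e^{1/2-\gamma^2a_t}$. Since $a_{j+1}-a_j=\alpha_j\le1$, for every $t$ we get
\[
\E\|w_t-w_t'\|^2\le10\eta\gamma^2e^{1/2}\sum_j\alpha_je^{-\gamma^2a_j}\le10\eta\gamma^2e^{1/2+\gamma^2}\int_0^\infty e^{-\gamma^2a}\,da\le3 .
\]
By Jensen's and Markov's inequalities, the averaged iterates satisfy $\|\wbar_T-\wbar_T'\|\le\sqrt6$ with probability at least $\frac12$.

Next we show that GD travels far enough. While $\gamma^2a_t\le2s$, Lemma~\ref{lem:trap}(i) and $m\ge1/\gamma^2$ give $u_t\le5s$. Then $|\ell'(u_t)|\ge\gamma^{10}/2$ and $\alpha_t\ge\eta\gamma^8/(2n)$. If $\gamma^2a_t\le2s$ still held at $t=\lfloor T/2\rfloor+1$, we would have $\gamma^2a_t\ge\eta T\gamma^{10}/(5n)\ge1/(5\gamma^2)>2s$, a contradiction. So $\gamma^2a_t>2s$ for at least half of the steps, and $\wbar_T'=w(\bar a,\bar b)\in W_U$ with $\gamma^2\bar a\ge s$.

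When $\|\wbar_T-\wbar'_T\|\le\sqrt6$, Lemmas~\ref{lem:member} and~\ref{lem:trap}(ii) therefore give $\psi_z(\wbar_T)\le1+\sqrt{30}<7$ for all $z\in[m^2]\setminus U$. Thus $F(\wbar_T)\ge\ell(7)\,m/(2n)$, and \eqref{eq:msize} applies.
\end{proof}

\section{Stability bounds under random reweighting}\label{sec:stab}

We now develop the tools for the matching upper bound.

\subsection{Preliminary: reweighting stability}

A \emph{weighted algorithm} maps a sample $S$ and weights $\mu\in\{0,1,2\}^n$ to a model $A(S,\mu)$ that does not depend on the examples of weight zero. We write $A(S)$ when all weights are $1$. For $q\in(0,\frac14]$, let $\xi_1,\dots,\xi_n$ be independent of each other and of $S$, with
\[
\Pr[\xi_i=1]=\Pr[\xi_i=-1]=q,\qquad\Pr[\xi_i=0]=1-2q .
\]
For $H\subseteq[n]$, define weights $\mu^H$ by $\mu_i^H=1$ for $i\in H$ and $\mu_i^H=1+\xi_i$ for $i\notin H$.

\begin{definition}[reweighting stability]
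A weighted algorithm is \emph{$(h,V)$-stable} if for every sample $S$ there is a set $H\subseteq[n]$ with $|H|\le h$ such that, for all $q\in(0,\frac14]$,
\[
\E_\xi\|A(S,\mu^H)-A(S)\|^2\le qV .
\]
\end{definition}

The exceptional set $H$ may depend on $S$ in any way. This notion controls each level set of the loss. Let $P_\lambda(w)=\Pr_{z\sim\D}[f(w,z)>\lambda]$, and let $\widehat P_\lambda(w)$ be the corresponding fraction of the sample.

\begin{lemma}\label{lem:level}
Let $A$ be $(h,V)$-stable. Let $\lambda,r>0$ be such that $f(w',z)\le2f(w,z)+\lambda$ for all $z$ whenever $\|w-w'\|\le r$. Then with probability at least $1-\beta$,
\[
P_{7\lambda}(A(S))\le64\widehat P_\lambda(A(S))+\frac{128h\log n}n+512\Big(1+\frac V{r^2}\Big)\frac{\log(6/\beta)}n .
\]
\end{lemma}

\begin{proof}
Let $q=\min\{\frac14,\frac{r^2}{8V}\}$, so that $1/q\le8(1+V/r^2)$. We may assume $h\le n/2$ and $qn\ge64$, since otherwise the right side exceeds $1$. Let $B=\{i:\xi_i=-1\}$. For each $J\subseteq[n]$, put $w^J=A(S,\mu^J)$, and let $N_J$ be the number of $i\in B\setminus J$ with $f(w^J,z_i)>3\lambda$. Define
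\[
Z=\sum_{J\subseteq[n]}n^{-|J|}\exp\Big(\tfrac12|B\setminus J|\,P_{3\lambda}(w^J)-N_J\Big).
\]
Fix $\xi$ and $J$. The model $w^J$ is determined by the examples outside $B\setminus J$. Given those examples, $N_J$ is binomial with parameters $|B\setminus J|$ and $P_{3\lambda}(w^J)$. Any random variable $X\in[0,1]$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{-X}\le1-(1-e^{-1})\E X\le e^{-\E X/2}.
\end{equation}
So each exponential in $Z$ has expectation at most $1$, and $\E Z\le(1+1/n)^n\le e$. With probability at least $1-\beta$ over $S$ we thus have $\E_\xi Z\le e/\beta$.

Fix such a sample, let $H$ be its exceptional set, and let $w=A(S)$. Take $J=\{i\in H:\xi_i\ne0\}$. Then $\mu^J=\mu^H$ and $B\setminus J=B\setminus H$, so we only pay for describing about a $2q$ fraction of $H$. Each of the following statements fails with probability at most $\frac18$ over $\xi$:
\[
\|w^J-w\|\le r,\qquad|J|\le16qh,\qquad\#\{i\in B:f(w,z_i)>\lambda\}\le8qn\widehat P_\lambda(w),\qquad|B\setminus H|\ge\frac{qn}4 .
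\]
For the first three this is Markov's inequality. For the last it is Chebyshev's inequality, as $|B\setminus H|$ is binomial with mean at least $qn/2\ge32$.

When $\|w^J-w\|\le r$, we have the implications
\[
f(w,z)>7\lambda\ \Longrightarrow\ f(w^J,z)>3\lambda\ \Longrightarrow\ f(w,z)>\lambda .
\]
So when all four statements hold, $P_{3\lambda}(w^J)\ge P_{7\lambda}(w)$ and $N_J\le8qn\widehat P_\lambda(w)$. Keeping only the term $J$ of $Z$ on this event,
\[
\frac e\beta\ge\E_\xi Z\ge\frac12\exp\Big(\frac{qn}8P_{7\lambda}(w)-8qn\widehat P_\lambda(w)-16qh\log n\Big).
\]
Taking logarithms and dividing by $qn/8$ proves the lemma.
\end{proof}

Summing over the levels gives bounds on the loss itself. From now on we write $\kappa=\log(n/\beta)$.

\begin{lemma}\label{lem:gen}
Suppose that $f(A(S),z)\le M$ for all $S$ and $z$. Each of the following holds with probability at least $1-\beta$.
\begin{enumerate}[label=(\roman*)]
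\item If $f$ is $G$-Lipschitz and $A$ is $(h,12\Lambda^2/h)$-stable for every $h>0$, then
\[
F(A(S))=O\Big(\Fh(A(S))+\frac{G\Lambda\sqrt\kappa\,\log^{3/2}n}n+\frac{M\kappa}n\Big).
\]
\item If $A$ is $(0,V)$-stable, then
\[
F(A(S))=O\Big(\Fh(A(S))+\frac{LV\kappa\log n}n+\frac{M\kappa}n\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=A(S)$ and $\lambda_j=2^{-j}M$ for $1\le j\le j^*=\lceil\log_2n\rceil$. The intervals $[7\lambda_j,14\lambda_j]$ cover $[7M/n,7M]$, and $\sum_j\lambda_j\one[t>\lambda_j]\le2t$ for $t\ge0$. Hence
\begin{equation}\label{eq:layers}
F(w)\le\frac{7M}n+7\sum_j\lambda_jP_{7\lambda_j}(w),\qquad\sum_j\lambda_j\widehat P_{\lambda_j}(w)\le2\Fh(w),\qquad\sum_j\lambda_j\le M .
\end{equation}
Apply Lemma~\ref{lem:level} at each level with failure probability $\beta/j^*$.

For (i), take $r=\lambda_j/G$ and $h=(G\Lambda/\lambda_j)\sqrt{\kappa/\log n}$. This choice balances $h\log n$ against $\kappa V/r^2$, and gives
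\[
\lambda_jP_{7\lambda_j}(w)=O\Big(\lambda_j\widehat P_{\lambda_j}(w)+\frac{G\Lambda\sqrt{\kappa\log n}}n+\frac{\lambda_j\kappa}n\Big).
\]
For (ii), take $r=\sqrt{\lambda_j/L}$, which is allowed by \eqref{eq:smooth}. We get the same inequality with middle term $LV\kappa/n$. In both cases, substitute into \eqref{eq:layers}.
\end{proof}

\subsection{Gradient Descent and Stochastic Gradient Descent}\label{sec:stab-gd}

We treat the two methods together. A \emph{schedule} is a fixed sequence of probability vectors $p_1,\dots,p_T$ on $[n]$. Its run with weights $\mu$ is
\[
w_1^\mu=0,\qquad w_{t+1}^\mu=w_t^\mu-\eta\nabla\Phi_t^\mu(w_t^\mu),\qquad\Phi_t^\mu(w)=\sum_{i=1}^np_{t,i}\,\mu_i\,f(w,z_i).
\]
The output is either $w_T^\mu$ or the average of $w_1^\mu,\dots,w_T^\mu$. GD has uniform $p_t$, and SGD, conditioned on its indices, has $p_t$ concentrated on $i_t$. Each $\Phi_t^\mu$ is $2L$-smooth, and hence $(1/\eta)$-smooth.

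For the rest of this section and in Section~\ref{sec:upper}, suppose that Assumption~\ref{ass:real} holds. Fix any $\epsilon>0$ with $\epsilon\le\rho(\epsilon)^2/(\eta T)$, for example $\epsilon=1/(\eta T)$. Write $\rho=\rho(\epsilon)$, and let $w^*$ be the corresponding model. Under Assumption~\ref{ass:self}, set
\[
\Lambda=13c\,(\eta T)^\delta\rho^{2(1-\delta)} .
\]
Up to a constant, $\Lambda/n$ is the leave-one-out stability bound of \citet{sk22}.

\begin{theorem}\label{thm:stab}
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:self}, every schedule is $(h,12\Lambda^2/h)$-stable for every $h>0$.
\item With or without Assumption~\ref{ass:self}, GD is $(0,\,260L\rho^2\eta T/n)$-stable.
\end{enumerate}
\end{theorem}

The proof tracks the \emph{influence} of each example on a run,
\[
\Delta_i(\mu)=\eta\sum_{t=1}^Tp_{t,i}\|\nabla f(w_t^\mu,z_i)\| .
\]
The next lemma extends the estimates of \citet{sk22} to weighted runs. Its proof is in Appendix~\ref{app:stab}.

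\begin{lemma}\label{lem:basic}
For every schedule, sample and $\mu\in\{0,1,2\}^n$, and all $t\le T$:
\begin{enumerate}[label=(\roman*)]
\item $\|w_t^\mu-w^*\|^2\le13\rho^2$ and $\eta\sum_{j\le T}\Phi_j^\mu(w_j^\mu)\le13\rho^2$.
\item Under Assumption~\ref{ass:self}, $\sum_i\mu_i\Delta_i(\mu)\le\Lambda$.
\item For GD, $\sum_i\mu_i\Delta_i(\mu)^2\le26L\rho^2\eta T/n$.
\item If $\mu_i=1$ and $\mu'$ differs from $\mu$ only in coordinate $i$, then $\|w_t^{\mu'}-w_t^\mu\|\le\Delta_i(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Fix $S$ and a set $H$, and let $\mu=\mu^H$. Denote by $w_t$ and $\Delta_i$ the iterates and influences of the run with unit weights. These do not depend on $\xi$. For $i\notin H$, let
\[
g_{t,i}=\eta p_{t,i}\nabla f(w_t,z_i),\qquad\overline\Delta_i=\E[\Delta_i(\mu)\mid\xi_i=0].
\]
The unweighted run is a perturbation of the weighted one:
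\[
w_{t+1}=w_t-\eta\nabla\Phi_t^\mu(w_t)+e_t,\qquad e_t=\sum_{i\notin H}\xi_ig_{t,i}.
\]
By Lemma~\ref{lem:step}, the difference $d_t=w_t-w_t^\mu$ therefore satisfies
\begin{equation}\label{eq:rec}
\|d_{t+1}\|^2\le\|d_t\|^2+2\ip{d_t}{e_t}+2\|e_t\|^2 .
\end{equation}
Independence gives $\E\|e_t\|^2=2q\sum_{i\notin H}\|g_{t,i}\|^2$.

The same $\xi$ is used at every step, so the cross term need not have mean zero. However, $d_t$ depends only weakly on each single $\xi_i$. With the other coordinates fixed, Lemma~\ref{lem:basic}(iv) shows that the runs with $\xi_i=1$ and $\xi_i=-1$ both stay close to the run with $\xi_i=0$, within the influence of $i$ on that run. Consequently
\[
\|\E[\xi_id_t]\|=q\,\big\|\E[d_t\mid\xi_i=1]-\E[d_t\mid\xi_i=-1]\big\|\le2q\overline\Delta_i ,
\]
and $\E\ip{d_t}{e_t}\le2q\sum_{i\notin H}\overline\Delta_i\|g_{t,i}\|$. Summing \eqref{eq:rec} and using $\sum_t\|g_{t,i}\|=\Delta_i$, we obtain
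\begin{equation}\label{eq:key}
\E\|d_t\|^2\le4q\sum_{i\notin H}\Delta_i\big(\Delta_i+\overline\Delta_i\big)\qquad\text{for all }t\le T .
\end{equation}
By Jensen's inequality, the same bound holds for the difference of the averaged iterates.

For (i), take $H=\{i:\Delta_i>\Lambda/h\}$. By Lemma~\ref{lem:basic}(ii), $\sum_i\Delta_i\le\Lambda$, and so $|H|\le h$. Since $\Pr[\xi_i=0]\ge\frac12$, and $\mu_i=1$ on that event, the same lemma gives
\[
\sum_{i\notin H}\overline\Delta_i\le2\,\E\sum_i\mu_i\Delta_i(\mu)\le2\Lambda .
\]
The right side of \eqref{eq:key} is thus at most $4q\cdot(\Lambda/h)\cdot3\Lambda$.

For (ii), take $H=\emptyset$ and let $Q=26L\rho^2\eta T/n$. By Lemma~\ref{lem:basic}(iii) and Jensen's inequality, $\sum_i\Delta_i^2\le Q$ and $\sum_i\overline\Delta_i^2\le2\,\E\sum_i\mu_i\Delta_i(\mu)^2\le2Q$. By Cauchy--Schwarz, the right side of \eqref{eq:key} is at most $4(1+\sqrt2)qQ\le10qQ$.
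\end{proof}

\section{High-probability generalization loss bounds}\label{sec:upper}

We keep the conventions on $\epsilon$ and $\rho$ from Section~\ref{sec:stab-gd}. All hidden constants are absolute.

\subsection{Gradient Descent}

\begin{theorem}\label{thm:up-gd}
Let $f$ be nonnegative, convex, $L$-smooth and $G$-Lipschitz, and let it satisfy Assumptions~\ref{ass:real} and~\ref{ass:self}. With probability at least $1-\beta$, GD with $\eta\le1/(2L)$ has
\begin{equation}\label{eq:up1}
F(w_T)=O\left(\frac{\rho^2}{\eta T}+\frac{Gc(\eta T)^\delta\rho^{2(1-\delta)}}n\,\log^{3/2}(n)\sqrt{\log\frac n\beta}+\frac{G\rho}n\log\frac n\beta\right).
\end{equation}
Without Assumption~\ref{ass:self}, and allowing $G=\infty$, with probability at least $1-\beta$,
\begin{equation}\label{eq:up2}
F(w_T)=O\left(\frac{\rho^2}{\eta T}+\frac{L^2\rho^2\eta T}{n^2}\,\log(n)\log\frac n\beta+\frac{\min\{G\rho,L\rho^2\}}n\log\frac n\beta\right).
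\end{equation}
\end{theorem}

Without their logarithms, the first two terms of \eqref{eq:up1} are the bound that \citet{sk22} prove in expectation. For $\eta=1/(2L)$ and $T=n$, the bound \eqref{eq:up2} is $O(L\rho^2\log(n)\log(n/\beta)/n)$ for every smooth, convex and realizable objective.

\begin{proof}
GD does not increase $\Fh$, so Lemma~\ref{lem:basic}(i) gives $\Fh(w_T)\le13\rho^2/(\eta T)$. By the same lemma, together with \eqref{eq:smooth} or the Lipschitz condition,
\[
f(w_T,z)\le M:=2\epsilon+13\min\{G\rho,L\rho^2\}\qquad\text{for all }S\text{ and }z.
\]
If $\kappa>n$, both claims follow from $F(w_T)\le M$ and $\epsilon\le\rho^2/(\eta T)$. Otherwise $\epsilon\kappa/n\le\rho^2/(\eta T)$, and the two claims follow from the corresponding parts of Theorem~\ref{thm:stab} and Lemma~\ref{lem:gen}.
\end{proof}

\subsection{Stochastic Gradient Descent}

\begin{theorem}\label{thm:up-sgd}
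Under the assumptions of \eqref{eq:up1}, with probability at least $1-\beta$ over the sample and the indices, the test loss $F(\wbar_T)$ of SGD is at most the right side of \eqref{eq:up1} plus $O(G\rho\log(2/\beta)/T)$.
\end{theorem}

The training loss of SGD is controlled by a standard online-to-batch argument, given in Appendix~\ref{app:upper}. The same argument gives the one-pass bound used in our comparisons.

\begin{lemma}\label{lem:online}
Let $f$ be $G$-Lipschitz. For every $S$, with probability at least $1-\beta$ over the indices, SGD has
\[
\Fh(\wbar_T)=O\Big(\frac{\rho^2}{\eta T}+\frac{G\rho\log(1/\beta)}T\Big).
\]
With probability at least $1-\beta$ over $S$, the test loss of one-pass SGD obeys the same bound with $T=n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:up-sgd}]
The indices are independent of $S$, and conditioning on them fixes a schedule. Apply Theorem~\ref{thm:stab}(i) and Lemma~\ref{lem:gen}(i) to it, with $M=\epsilon+4G\rho$ and failure probability $\beta/2$. Bound $\Fh(\wbar_T)$ by Lemma~\ref{lem:online}, again with failure probability $\beta/2$. The term $\epsilon\kappa/n$ is handled as in the previous proof.
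\end{proof}

\section{Application to exponentially-tailed objectives}\label{sec:app}

It remains to see that the first and last terms of \eqref{eq:tight} are necessary. A two-dimensional example in the spirit of \citet{shamir2021} and \citet{sk23} suffices; it is given in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:easy}
For $\gamma\le\frac1{10}$, every $n$ and every $\beta\in(0,1)$, there is a problem in $\class$ on which, with probability at least $\beta$, for all $\eta\le\frac16$ and all $T$, GD has
\[
F(w_T)=\Omega\Big(\min\Big\{1,\ \frac1{\gamma^2\eta T}+\frac{\log(1/\beta)}{\gamma n}\Big\}\Big).
\]
\end{lemma}

Let $\mathcal E(\gamma,\eta,T,n,\beta)$ be the supremum of the values $v\in[0,1]$ for which some problem in $\class$ has $\Pr[F(w_T)\ge v]\ge\beta$ under GD.

\begin{corollary}\label{cor:tight}
For $\gamma\le\frac1{10}$, $n\ge4$, $\beta\le\gamma^{12}$, $\eta\le\frac16$ and every $T\ge1$,
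\[
\mathcal E(\gamma,\eta,T,n,\beta)=\widetilde\Theta\left(\min\left\{1,\ \frac1{\gamma^2\eta T}+\frac{\sqrt{\log(1/\beta)}}{\gamma^2n}+\frac{\log(1/\beta)}{\gamma n}\right\}\right).
\]
\end{corollary}

\begin{proof}
For the upper bound, use \eqref{eq:up1} with $\epsilon=1/(\eta T)$ and failure probability $\beta/2$. Lemma~\ref{lem:easy} gives the first and last terms of the lower bound. If $\log(1/\beta)\le1/\gamma^2$, Theorem~\ref{thm:low-gd} gives the middle term. Otherwise the middle term is at most the last.
\end{proof}

If the stopping time may depend on $\beta$, the exponent $\delta$ plays no role. For $\kappa\le n$, take $\eta=1/(2L)$ and $T=\lceil n/\sqrt\kappa\,\rceil$ in \eqref{eq:up2}. This gives
\[
F(w_T)=O\Big(\frac{L\rho^2\sqrt\kappa\,\log n}n+\frac{G\rho\,\kappa}n\Big)
\]
without Assumption~\ref{ass:self}. Conversely, every problem in $\class$ has $\|\nabla f\|\le3\min\{1,f\}\le3f^{1-\delta}$ for all $\delta\in[0,\frac12]$, and Theorem~\ref{thm:low-gd} and Lemma~\ref{lem:easy} hold at all stopping times. So for exponential tails and any $\delta$, the rate of optimally stopped GD is given by the last two terms in Corollary~\ref{cor:tight}. Self-boundedness with $\delta=0$ guarantees that GD keeps this rate, up to logarithmic factors, when it is run for much longer.

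\begin{thebibliography}{99}\small

\bibitem[Aden-Ali et~al.(2023)]{acsz23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. In \emph{COLT}, 2023.

\bibitem[Amir et~al.(2021)]{akl21}
I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.

\bibitem[Bousquet et~al.(2020a)]{bhmz20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Bousquet et~al.(2020b)]{bkz20}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.

\bibitem[Burla and Livni(2026)]{bl26}
T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

\bibitem[Feldman(2016)]{feldman16}
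V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In \emph{NeurIPS}, 2016.

\bibitem[Feldman and Vondr\'ak(2019)]{fv19}
V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.

\bibitem[Galli et~al.(2026)]{galli26}
L.~Galli, D.~A. Parletta, and A.~Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

\bibitem[Hardt et~al.(2016)]{hardt2016}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Klochkov and Zhivotovskiy(2021)]{kz21}
Y.~Klochkov and N.~Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In \emph{NeurIPS}, 2021.

\bibitem[Lei and Ying(2020)]{ly20}
Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.

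\bibitem[Littlestone and Warmuth(1986)]{lw86}
N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Livni(2024)]{livni24}
R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Nguyen-Cung and Nguyen(2026)]{nn26}
T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem[Nikolakakis et~al.(2023)]{nik23}
K.~Nikolakakis, F.~Haddadpour, A.~Karbasi, and D.~Kalogerias. Beyond Lipschitz: sharp generalization and excess risk bounds for full-batch GD. In \emph{ICLR}, 2023.

\bibitem[Schliserman and Koren(2022)]{sk22}
M.~Schliserman and T.~Koren. Stability vs implicit bias of gradient methods on separable data and beyond. In \emph{COLT}, 2022. arXiv:2202.13441.

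\bibitem[Schliserman and Koren(2023)]{sk23}
M.~Schliserman and T.~Koren. Tight risk bounds for gradient descent on separable data. arXiv:2303.01135, 2023.

\bibitem[Schliserman et~al.(2024)]{ssk24}
M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

\bibitem[Shalev-Shwartz et~al.(2010)]{ssss10}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.

\bibitem[Shamir(2021)]{shamir2021}
O.~Shamir. Gradient methods never overfit on separable data. \emph{JMLR}, 22, 2021.

\bibitem[Soudry et~al.(2018)]{soudry2018}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.

\bibitem[Srebro et~al.(2010)]{sst10}
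N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
The number of nonzero examples is binomial with mean $m$ and mode $m$. By Markov's inequality it lies in $\{0,\dots,2m-1\}$ with probability at least $\frac12$, so it equals $m$ with probability at least $1/(4m)$. Given this, the nonzero examples are distinct with probability at least $1-\binom m2/m^2\ge\frac12$. They then form a uniformly random $m$-subset of $[m^2]$.

By maximality of $\code$, every $m$-subset $X$ has $|X\setminus U|<K$ for some $U\in\code$. For a given $U$, the number of such $X$ is
\[
\sum_{j<K}\binom mj\binom{m^2-m}j\le\sum_{j<K}m^{3j}\le2m^{3K-3}.
\]
So $\code$ contains at least a $1/(2m^{3K-3})$ fraction of all $m$-subsets. The overall probability is at least $1/(16m^{3K-2})$, which is at least $m^{-3K}$ since $m\ge4$.
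\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:member}]
The function $\chi(\dist(\cdot,C_z))$ is the Moreau envelope of the convex, $1$-Lipschitz function $\dist(\cdot,C_z)$. It is therefore convex, $1$-Lipschitz and $1$-smooth. Hence $\psi_z$ is concave, its gradient is $1$-Lipschitz, and $\|\nabla\psi_z\|^2\le\gamma^2+4\le5$.

Since $\ell$ is convex and decreasing, $f(\cdot,z)$ is convex. Its gradient $\ell'(\psi_z)\nabla\psi_z$ has norm at most $\sqrt5\min\{1,f\}$, and is Lipschitz with constant $\frac54+1\le3$. Finally, $0\in C_z$ for every $z$. So the model $(\rho(\epsilon),0)$ has score at least $\log(1/\epsilon)$, and loss at most $\epsilon$, on all of $[m^2]$. The example $z=0$ satisfies all conditions trivially.
\end{proof}

\section{Proofs of Section~\ref{sec:stab}}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Write $\Phi=\Phi_t^\mu$, $w=w_t^\mu$, $g=\nabla\Phi(w)$ and $g^*=\nabla\Phi(w^*)$. Convexity and $(1/\eta)$-smoothness give \citep[Theorem~2.1.5]{nesterov}
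\[
\ip g{w-w^*}\ge\Phi(w)-\Phi(w^*)+\frac\eta2\|g-g^*\|^2 .
\]
Since $\|g\|^2-\|g-g^*\|^2\le2\|g\|\|g^*\|$, it follows that
\[
\|w-\eta g-w^*\|^2\le\|w-w^*\|^2-2\eta\Phi(w)+2\eta\Phi(w^*)+2\eta^2\|g\|\|g^*\| .
\]
By \eqref{eq:smooth}, the last term is at most $4\eta\sqrt{\Phi(w)\Phi(w^*)}\le\eta\Phi(w)+4\eta\Phi(w^*)$. As $\Phi(w^*)\le2\epsilon$,
\[
\|w_{t+1}^\mu-w^*\|^2+\eta\Phi_t^\mu(w_t^\mu)\le\|w_t^\mu-w^*\|^2+12\eta\epsilon .
\]
Sum over $t$, and use $\|w^*\|^2+12\eta T\epsilon\le13\rho^2$.

(ii) The coefficients $\eta p_{t,i}\mu_i$ sum to at most $2\eta T$. By Assumption~\ref{ass:self}, H\"older's inequality and (i),
\[
\sum_i\mu_i\Delta_i(\mu)\le c\sum_{t,i}\eta p_{t,i}\mu_if(w_t^\mu,z_i)^{1-\delta}\le c(2\eta T)^\delta(13\rho^2)^{1-\delta}\le\Lambda .
\]

(iii) By Cauchy--Schwarz and \eqref{eq:smooth}, $\Delta_i(\mu)^2\le\frac{2L\eta T}n\cdot\frac\eta n\sum_tf(w_t^\mu,z_i)$. Multiply by $\mu_i$, sum over $i$, and apply (i).

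(iv) Step $t$ of the run with weights $\mu$ is a gradient step on $\Phi_t^{\mu'}$, plus a vector of norm at most $\eta p_{t,i}\|\nabla f(w_t^\mu,z_i)\|$. Gradient steps on $\Phi_t^{\mu'}$ are non-expansive, by Lemma~\ref{lem:step} with $e=0$. The claim follows from the triangle inequality and induction on $t$.
\end{proof}

\section{Proofs of Sections~\ref{sec:upper} and~\ref{sec:app}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
By Lemma~\ref{lem:basic}(i), all losses at all iterates lie in $[0,M]$ with $M=\epsilon+4G\rho$. This already proves the claim if $\log(1/\beta)>T$, so assume otherwise. Given the past, $f(w_t,z_{i_t})$ has mean $\Fh(w_t)$. Applying \eqref{eq:mgf} conditionally at each step,
\[
\E\exp\Big(\frac1M\sum_{t\le T}\big(\tfrac12\Fh(w_t)-f(w_t,z_{i_t})\big)\Big)\le1 .
\]
By Markov's inequality and Lemma~\ref{lem:basic}(i), with probability at least $1-\beta$,
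\[
\sum_{t\le T}\Fh(w_t)\le2\sum_{t\le T}f(w_t,z_{i_t})+2M\log\frac1\beta\le\frac{26\rho^2}\eta+2M\log\frac1\beta .
\]
Divide by $T$, and use convexity and $\epsilon\log(1/\beta)/T\le\rho^2/(\eta T)$. For one-pass SGD, $f(w_t,z_t)$ has conditional mean $F(w_t)$, so the same proof applies with $F$ in place of $\Fh$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
Let $w=(x,x')\in\R^2$, and take two examples with losses $\ell(2\gamma x)$ and $\ell(x'-x)$. For $l=\max\{1,\log(1/\epsilon)\}$, the model with $x=l/(2\gamma)$ and $x'=x+l$ has both losses at most $\epsilon$ and norm at most $l/\gamma$. So the problem is in $\class$.

Give the second example probability $p=\min\{\frac12,\frac{\log(1/\beta)}{2n}\}$. It is absent from $S$ with probability $(1-p)^n\ge e^{-2pn}\ge\beta$. In that case $x_t'=0$, and $u_t=2\gamma x_t\ge0$ satisfies $u_{t+1}\le u_t+4\gamma^2\eta e^{-u_t}$. Using $e^v\le1+2v$ on $[0,1]$, we get $e^{u_{t+1}}\le e^{u_t}+8\gamma^2\eta$. Hence $\ell(u_T)\ge1/(2+8\gamma^2\eta T)$. Moreover,
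\[
F(w_T)\ge\frac12\ell(u_T)+\frac{pu_T}{2\gamma}.
\]
The first summand gives the dependence on $T$. Considering the cases $u_T\le1$ and $u_T>1$ also gives $F(w_T)\ge\min\{\ell(1)/2,\,p/(2\gamma)\}$, which is the dependence on $\beta$.
\end{proof}

\section{Stable Algorithms with Heavier Tails}\label{app:generic}

The $\ell_1$ leave-one-out stability of \citet{sk22} is $\sup_S\frac1n\sum_i\|A(S)-A(S_i)\|$, where $S_i$ replaces $z_i$ by an example of zero loss. We show that a bound on this quantity alone cannot give the square root in \eqref{eq:up1}.

Take any $4\le m\le n$ and $1\le K\le m$. Use the distribution, the family $\code$ and the vectors $v_U$ of Section~\ref{sec:construction}. Let $f(w,0)=0$. For $z\ne0$, let $f(w,z)$ be the distance from $w\in\R^D$ to the convex hull of $\{0\}\cup\{v_U:z\in U\in\code\}$. This loss is convex and $1$-Lipschitz. Writing $X$ for the set of nonzero values in $S$, define
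\[
A(S)=\sum_{U\in\code}\max\Big\{0,\ 1-\frac{|X\triangle U|}K\Big\}\,v_U .
\]
Distinct members of $\code$ have symmetric difference at least $2K$. So for each $i$, at most one $U$ has a nonzero coefficient in $A(S)$ or $A(S_i)$, and $\|A(S)-A(S_i)\|\le1/K$. The output can change only if $|X|\le m+K\le2m$, and only for at most $|X|$ indices. The stability is therefore at most $\sigma=2m/(Kn)$.

With probability at least $\beta=m^{-3K}$, the sample spells some $U\in\code$, and then $A(S)=v_U$. This model has zero training loss, and loss at least $\frac12$ on $[m^2]\setminus U$. Its generalization gap is thus at least
\[
\frac m{4n}=\frac{\sigma K}8=\frac{\sigma\log(1/\beta)}{24\log m}.
\]

\end{document}
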